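# On Polynomial Growth in Bounded-Loop Programs with Threads

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2010, Ben-Amram showed that polynomial boundedness is PSPACE-complete for a core language with bounded loops, nondeterministic choice, addition, multiplication and resets. He asked whether any natural core language has a decidable analysis problem of higher complexity.

We ask what happens when programs may run threads over shared variables, with atomic blocks of assignments. Parallel composition alone produces growth rates such as $2^{\Theta(\sqrt{N\log N})}$, so the dichotomy behind the sequential analyses fails. We show that the problem nevertheless remains PSPACE-complete. We then add parallel loops, which start a data-dependent number of threads. If their bodies are loop-free and they do not occur inside a parallel composition, the problem is decidable and Ackermann-complete. This answers Ben-Amram's question. If parallel loops may occur inside parallel compositions, or inside each other, the problem is undecidable.

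## 1 Introduction

One way to obtain exact results in complexity analysis is to study a weak *core language* into which real programs can be abstracted. Ben-Amram, Jones and Kristiansen [5] gave such a language, in which one can decide in polynomial time whether an output is polynomially bounded in the inputs. Ben-Amram [2] added the reset `X:=0`, which makes the problem PSPACE-complete. His paper closes by asking for a reasonably natural core language whose analysis is decidable but harder than PSPACE.

Resets give a program a supply of Boolean flags, since each variable is either zero or not. These flags are the *contexts* of [2]. Shared flags are also a means by which threads synchronize, which suggests our question: *can growth rates still be decided when loop programs run concurrently?*

The difficulty is that two loops in different threads may have to advance together to make a variable grow. The growth then depends on the smaller of their bounds. A proof of bad growth in [2] traces a dependence back to one input. With threads, it must show that several values are large in the same execution, and each of these may require several more.

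We show that the resulting branching proofs are evaluated by a distance automaton, and that the output is polynomially bounded exactly when this automaton is bounded. This gives a PSPACE algorithm for arbitrary parallel composition. The same characterization covers a parallel loop with a loop-free body, placed outside parallel compositions. For that language the problem is Ackermann-complete. Theorem 2.1 states the results precisely.

**Related work.** Ben-Amram and Hamilton [3, 4] compute tight polynomial bounds for sequential programs. We follow [3] in applying factorization forests to execution traces. The closest decidability result is that of Ben-Amram and Pineles [6], who allow arbitrary control-flow graphs but require the loops to form a tree under nesting. Growth is then polynomial or at least exponential. Our graphs drop the nesting requirement, and the second example in Section 2 has a growth rate that theirs cannot have. Our ticks correspond to their cut arcs, and our elimination of resets follows an idea that [6] attributes to Pineles.

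For multi-threaded programs, sufficient conditions for polynomial bounds were given in [1, 15]. We know of no earlier decision procedure for a concurrent extension of the core language. Weighted automata were used for complexity analysis, in the different setting of size-change abstraction, in [7]. Our hardness proofs combine two known ideas. One is to synchronize threads by passing a value that is lost on a wrong interleaving, as in Müller-Olm and Seidl [16]. The other is to represent counters by iterated shuffle, which goes back to work such as [17]. The main new step is the characterization in Section 4.

## 2 Problem Statement

**Syntax.** The first two lines below define the language $L_r$ of [2]. The third is the extension.

```
e ::= X | X+Y | X*Y | 0
C ::= skip | X:=e | C;C | choose C or C | loop X {C}
    | atomic { X:=e; ...; X:=e } | C || C | par X {C}
```

The language $L_{\parallel}$ consists of the commands without `par`. The larger language $L_{\rm par}$ also admits `par X {C}`, under two restrictions:

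- `C` contains neither `loop` nor `par`;
- the command does not occur inside an operand of `||`.

In particular, parallel loops may occur inside sequential loops, and their bounds may be computed values.

**Data.** Variables hold nonnegative integers and are shared by all threads.

**Command semantics.** An assignment, or an `atomic` block, is executed in one indivisible step. The command `loop X {C}` reads `X` on entry and repeats `C` at most that many times. The command `C1 || C2` interleaves its operands arbitrarily and ends when both have ended. The command `par X {C}` reads `X` on entry, interleaves at most that many copies of `C`, and ends when all have ended.

**Goals of the analysis.** The *polynomial-bound problem* asks whether the final value of a designated output variable is bounded, over all executions, by a polynomial in the initial values. Let $f(N)$ be the largest output when all variables start at $N\ge2$. Increasing the inputs preserves every execution and does not decrease its results. The problem is therefore whether $f$ is polynomially bounded.

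**THEOREM 2.1.**

1. *The polynomial-bound problem for $L_\parallel$ is PSPACE-complete.*
2. *For $L_{\rm par}$ it is Ackermann-complete.*
3. *It is undecidable if parallel loops with loop-free bodies are allowed inside `||`. It is also undecidable if they are allowed inside another parallel loop.*
4. *For a command of $L_{\rm par}$, either $f$ is polynomially bounded, or there is $\delta>0$ such that $f(N)\ge 2^{N^\delta}$ for all large $N$.*

Ackermann-completeness refers to the class $\mathbf F_\omega$ of [18], under primitive recursive reductions. Our hardness proofs use atomic blocks, but neither multiplication nor resets.

**Two examples.** Consider

```
R := 0;  T := 0;
{ loop X { T := U } || loop Y { R := R+T; T := 0 } }
```

Each nonzero addition uses up an iteration of both loops. The largest final value of `R` is thus $U\cdot\min(X,Y)$, attained by alternating the threads. We abbreviate this command to `R := U*min(X,Y)`. Now take `Y` as the output of

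```
loop U {
   choose { X := X+X } or { R := U*min(X,Y); Y := R; X := U }
}
```

Put $\lambda=\log_2N$. Suppose the second branch is taken $k$ times, with $a_j$ doublings immediately before its $j$th use, so that $k+\sum_j a_j\le N$. The logarithm of the largest output is
$$m=\min\Bigl((k+1)\lambda,\ \min_j\bigl(a_j+(k-j+2)\lambda\bigr)\Bigr).$$
If $m\ge8\lambda$, at least $m/(4\lambda)$ of the last $a_j$ are at least $m/2$, so $m^2\le 8N\lambda$. Conversely, $k=\lfloor\sqrt{N/\lambda}\rfloor$ and $a_j=\lfloor N/k\rfloor-1$ give $m\ge\sqrt{N\lambda}$. Hence
$$f(N)=2^{\Theta(\sqrt{N\log N})}.$$

## 3 Background: Three Tools from Automata Theory

Our proofs do not depend on the correctness of the sequential analyses. Apart from the lemmas of Dickson and Higman, they use the following published results.

**THEOREM 3.1** (Simon [19]). *Given a morphism from nonempty words to a finite semigroup, every nonempty word has a factorization tree whose height is bounded in terms of the semigroup alone. The leaves are the letters, and the word of an internal node is the concatenation of the words of its children. If a node has three or more children, they all map to the same idempotent.*

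A *distance automaton* is a nondeterministic finite automaton with a cost, 0 or 1, on each transition. The cost of a word is the least cost of an accepting path, or $\infty$ if there is none. Call the automaton *bounded* if the costs of all words have a common finite bound. This is the conjunction of universality and limitedness. A *$\sharp$-expression* $E$ is built from letters by concatenation and a unary operator $\sharp$. The word $E(k)$ is obtained by reading each $\sharp$ as a $k$th power.

**THEOREM 3.2.** *(a) Boundedness of distance automata is in PSPACE (see [12]). (b) If a distance automaton accepts all words and is not bounded, then there is a $\sharp$-expression $E$ such that the costs of the words $E(k)$ are unbounded [10].*

A *VASS* is a finite automaton with nonnegative counters, which transitions may increment and decrement but not test for zero. A run is accepting if it leads from the initial to the final state, with all counters zero at both ends. When transitions are labelled, the accepting runs define a language. Its *downward closure* is the set of scattered subwords of its words.

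**THEOREM 3.3.** *(a) Inclusion between the downward closures of two VASS languages is decidable in $\mathbf F_\omega$ ([14, Section 6], building on [9]). (b) Existence of an accepting run in a VASS is Ackermann-hard [8, 13].*

## 4 A Characterization of Polynomial Bounds

### 4.1 From programs to graphs

An *action* is either a possibly empty sequence of reset-free assignments, or a *tick* of a variable $c$. A tick leaves the store unchanged.

**Definition 4.1.** A *budget graph* is a finite directed graph with an initial node, a set of final nodes, and $n$ variables, one of which is the output. Its edges are of two kinds.

- A *simple edge* carries one action.
- A *parallel edge* carries a variable $c$ and a VASS language $\Lambda$ of nonempty words of actions. These words do not assign $c$ and tick no other variable. The length of each is at most $\kappa$ times its number of ticks, where $\kappa\ge1$ is an integer fixed for the graph.

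A *run* is a path, together with a choice of a word of $\Lambda$ for each traversal of a parallel edge. Its *trace* is the resulting word of actions. A *cycle* is a nonempty run that ends at its starting node. A run is *feasible* from a given store if, in every factor of its trace that does not assign $c$, the number of ticks of $c$ is at most the value that $c$ holds there.

For a graph, $f(N)$ is the supremum of the outputs of the runs from the initial node to a final node that are feasible from $(N,\dots,N)$. It is 0 if there are none.

**LEMMA 4.2.** *A command of $L_{\rm par}$ can be translated in exponential time into a budget graph with the same function $f$. For a command of $L_\parallel$, the graph has no parallel edges, its nodes have polynomial-size descriptions, and its edges can be recognized in polynomial time.*

*Proof.* Give each occurrence of `loop X` or `par X` a fresh variable $c$, called its *budget*. Execute $c:=\mathtt X$ on entry, and tick $c$ at the start of each iteration or thread. In $L_{\rm par}$, at most one instance of each such command is active at a time, so feasibility expresses exactly the loop bounds.

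A control state lists the current program points of the active branches of `||`. Pure control transfers carry the empty action. Nothing runs alongside a parallel loop, so after $c:=\mathtt X$ it is a choice between the empty action and a parallel edge. The VASS of this edge has one counter for each intermediate control state of the body, holding the number of threads in that state. The body is loop-free, so each thread performs a bounded number of actions. This provides $\kappa$.

It remains to remove resets. Record in the control state, and in the state of each VASS, the set $P$ of variables that are zero. Initially $P=\emptyset$, and each assignment updates $P$ deterministically. Make one parallel edge for each pair of entry and exit sets. Then make the following changes.

- Delete each assignment whose result is zero.
- Turn a sum with exactly one zero operand into a copy.
- Forbid ticks of variables in $P$.
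- Require of a final node that the output is not in $P$.

Variables outside $P$ have their original values, and those in $P$ are never read or ticked. Thus $f$ is unchanged. ∎

Fix a budget graph for the rest of this section. Since there are no resets, a run starting from $(N,\dots,N)$ keeps all values at least $N$.

### 4.2 Ingredients

A word $w$ of actions transforms the store by polynomials $p_{w,1},\dots,p_{w,n}$. They are nonzero, have nonnegative integer coefficients, and have no constant terms. In the manner of the dependence types of [5, 2], define a matrix $D_w$ by
$$D_w[j,i]=\begin{cases}0&\text{if $x_j$ does not occur in $p_{w,i}$,}\\ 1&\text{if $p_{w,i}=x_j+q$, where $x_j$ does not occur in $q$,}\\ 2&\text{otherwise.}\end{cases}$$
This entry equals $\min(2,\partial p_{w,i}/\partial x_j)$ at every store whose entries are at least 2. By the chain rule, $D_{uv}=D_uD_v$, where arithmetic is truncated at 2.

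We say that $j$ *flows* to $i$ along $w$ if $D_w[j,i]>0$. A variable $r$ *doubles* in $w$ if $D_w[r,r]=2$. It *accumulates* in $w$ if $D_w[r,r]=1$ and some other variable flows to $r$. On stores with all entries at least $N\ge2$, flow, doubling and accumulation imply, respectively,
$$p_{w,i}(x)\ge x_j,\qquad p_{w,r}(x)\ge2x_r,\qquad p_{w,r}(x)\ge x_r+N.\tag{1}$$

Let $\alpha_i(u)$ be the largest $m$ for which there are a factorization $u=v\,w_1\cdots w_m\,v'$ and a variable that accumulates in every $w_a$ and flows to $i$ along $v'$. Define $\beta_i(u)$ in the same way with doubling.

**Definition 4.3.** A *move* from node $q$ to node $q'$ consists of a matrix $D$ and sets of variables $S,A,H$, obtained in one of three ways.

- **(M1)** There is a simple edge from $q$ to $q'$ whose action has matrix $D$, and $S=A=H=\emptyset$.
- **(M2)** There is a cycle at $q=q'$ whose trace $w$ has the idempotent matrix $D$. The set $S$ consists of the variables ticked but not assigned in $w$. The sets $A$ and $H$ consist of the variables that accumulate and double in $w$, respectively.
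- **(M3)** There is a parallel edge $(c,\Lambda)$ from $q$ to $q'$, and $S=\{c\}$. For every $t$, some $u\in\Lambda$ satisfies $D_u=D$, $\alpha_i(u)\ge t$ for all $i\in A$, and $\beta_i(u)\ge t$ for all $i\in H$.

There are finitely many moves. Informally, a move spends the budgets in $S$ to make the variables in $A$ grow linearly and those in $H$ exponentially.

**Definition 4.4.** A *scheme* is a sequence of consecutive moves from the initial node to a final node. Along a scheme, each variable has a *level* $d_i\in\{1,2,\dots,\infty\}$, initially 1. After a move, the level of $i$ is the maximum of the following terms:
$$d_j\ \text{ for each $j$ with } D[j,i]>0;\qquad 1+\min_{c\in S}d_c\ \text{ if } i\in A;\qquad \infty\ \text{ if } i\in H.\tag{2}$$
Here $\min\emptyset=\infty$. The *value* of the scheme is the final level of the output.

Levels may greatly underestimate degrees. For instance, a single multiplication does not raise a level. We shall prove that they still determine whether a polynomial bound exists.

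### 4.3 From schemes to large outputs

**LEMMA 4.5.** *There is $\gamma\ge1$ such that, for every move and every integer $t\ge1$, some run between the same nodes has a trace $u_t$ with these properties.*

1. *$D_{u_t}=D$.*
2. *On stores with entries at least $N\ge2$, it makes each variable of $A$ at least $tN$, and each variable of $H$ at least $2^t$.*
3. *Each variable of $S$ is unassigned and is ticked at most $\gamma t$ times. Any other variable is ticked at most $\gamma$ times in each factor that does not assign it.*

*Proof.* It suffices to find a constant for each move. For (M1), use the edge. For (M2), use $w^t$ and apply (1). A ticked variable outside $S$ is assigned in every copy of $w$, so $\gamma=2|w|$ works.

For (M3) with $A=H=\emptyset$, use a fixed word. Otherwise, extend the VASS of $\Lambda$ by finite control to a VASS $\mathcal V$. It computes the matrix of the word read and accepts only if this is $D$. For each $i\in A$, it also guesses a factorization as in the definition of $\alpha_i$, checks it using matrices, and marks the last transition of every factor $w_a$. It does the same for each $\beta_i$ with $i\in H$. Each of these factorizations has its own kind of mark. Condition (M3) says precisely that accepting runs of $\mathcal V$ can have arbitrarily many marks of all kinds at once.

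We use the ordering of runs due to Jančar [11]. Take an infinite sequence of accepting runs along which the number of marks of every kind strictly increases. View each run as a sequence of pairs (configuration, transition). By the lemmas of Dickson and Higman, one run $e_1\cdots e_g$ embeds in a later run
$$\tau_0\,e_1\,\tau_1\cdots e_g\,\tau_g,$$
where $e_j$ is taken in the later run with counters larger by some vector $v_j\ge0$. Put $v_0=v_{g+1}=0$, and let $z_j$ be the counter vector of the earlier run after $j$ transitions.

The segment $\tau_j$ returns to its starting state and leads from $z_j+v_j$ to $z_j+v_{j+1}$. By monotonicity, $\tau_j^t$ leads from $z_j+tv_j$ to $z_j+tv_{j+1}$. Hence $\tau_0^te_1\tau_1^t\cdots e_g\tau_g^t$ is accepting. It has length $O(t)$ and at least $t$ marks of each kind. By (1), its word has the required properties. ∎

**LEMMA 4.6.** *Let $\ell,B\ge1$ be integers, and suppose a scheme with at most $\ell$ moves has value at least $B$. If $\rho=N/(2\gamma\ell)$ satisfies $\rho\ge1$ and $2^\rho\ge\rho^B$, then $f(N)\ge\rho^B$.*

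*Proof.* Starting from $(N,\dots,N)$, replace the moves in order by runs from Lemma 4.5. If the current store is $x$, choose
$$t=\Bigl\lfloor \min_{c\in S}x_c/(\gamma\ell)\Bigr\rfloor,$$
or $t=N^B$ if $S$ is empty. In both cases $t\ge\rho\ge1$.

To check feasibility, consider a factor in which $c$ is unassigned and holds $y\ge N$. A move with $c\in S$ contributes at most $\gamma t\le y/\ell$ ticks of $c$ to it. Any other move contributes at most $\gamma\le y/\ell$. The total is at most $y$.

We claim that $x_i\ge\rho^{\min(d_i,B)}$ between moves. This holds initially. For the first kind of term in (2), it is preserved by (1). For the second, we have $tN\ge\rho\min_{c\in S}x_c$, or $tN\ge\rho^B$ if $S$ is empty. For the third, we have $2^t\ge2^\rho\ge\rho^B$. ∎

### 4.4 From large outputs to schemes

We first show that a large value must come from a repetition. This step does not involve feasibility.

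**Definition 4.7.** Let $w$ be the trace of a run. A *$(k,M)$-source* for a variable $i$ is a factorization $w=v\,w_1\cdots w_m\,v'$, together with a variable $r$, such that:

1. $m\ge k$, the $w_a$ are nonempty and have the same idempotent matrix, and $r$ flows to $i$ along $v'$;
2. either $r$ doubles in the $w_a$, or it accumulates in them and $m\ge M$;
3. either the $w_a$ are the traces of consecutive cycles of the run, all with the same sets of assigned and ticked variables (an *outer* source), or they all lie within one traversal of a parallel edge (an *inner* source).

**LEMMA 4.8.** *For each $k\ge2$ there is an integer $K\ge1$ such that, for every integer $M\ge2$ and every run with trace $w$, if $p_{w,i}(M,\dots,M)>M^K$ then there is a $(k,M)$-source for $i$.*

*Proof.* The hypothesis fails for the empty run. For a nonempty run, apply Theorem 3.1 twice. First regard each edge traversal as a letter. Map it to its endpoints, its matrix, and its sets of assigned and ticked variables. Such tuples form a finite semigroup once a zero is added for mismatched endpoints. Then factorize the word of each parallel traversal, using $u\mapsto D_u$. The combined tree has height bounded by a constant of the graph. The children of any node with at least three children satisfy condition 3.

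For a tree node $\nu$, call $(\nu,i)$ *tame* if the word of $\nu$ has no factorization satisfying conditions 1 and 2 whose factors $w_a$ are consecutive children of a node with at least three children, at or below $\nu$. It suffices to show that, for tame pairs of height at most $h$,
$$p_{\nu,i}(M,\dots,M)\le M^{K_h},\qquad\text{where } K_{h+1}=(K_h+1)^{k+n+1}.$$
There are finitely many actions, so some $K_0\ge1$ works for the leaves.

We use the following fact about a polynomial $p$ with nonnegative integer coefficients and an integer $b\ge1$:

> $(\ast)$ If $p(M,\dots,M)\le M^K$, and all variables occurring in $p$ have values at most $M^b$, then the value of $p$ is at most $M^{bK}$.

To see this, write $p$ as a sum of monomials, with repetitions, and use $\sum y^b\le(\sum y)^b$.

For the induction step, write $K=K_h$ and let $\nu$ have children $w_1,\dots,w_s$. Let $x^0=(M,\dots,M)$, and let $x^a$ be the store after $w_1\cdots w_a$. If $j$ flows to $i$ along $w_{a+1}\cdots w_s$, then $(w_a,j)$ is tame. When $s\le k$, repeated use of $(\ast)$ therefore gives $x^s_i\le M^{K^k}$.

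Suppose $s>k$. The children then have a common idempotent matrix $D$. Write $j\to j'$ when $D[j,j']>0$. This relation is transitive. The set $J=\{j: j\to i\}$ is thus closed under predecessors, and $(w_a,j)$ is tame for all $j\in J$ and $a<s$.

Apply tameness to the first $s-1$ children, with $v'=w_s$. It shows that no member of $J$ doubles, and that if one accumulates then $s\le M$. Moreover, distinct $j,j'\in J$ cannot satisfy $j\to j'\to j$. Otherwise $j\to j$, and the paths $j\to j\to j$ and $j\to j'\to j$ would give $D[j,j]=D^2[j,j]=2$. So we can list $J$ in an order where every predecessor of a variable, other than itself, comes earlier.

We claim that the $e$th variable $j$ in this list satisfies $x^a_j\le M^{(K+1)^e}$ for all $a<s$. Put $b=(K+1)^{e-1}$. By induction, earlier variables are bounded by $M^b$. There are three cases.

- If $j\not\to j$, then $(\ast)$ gives $x^a_j\le M^{bK}$.
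- If $j$ is its own only predecessor, it keeps the value $M$.
- If $j$ accumulates, each child adds to it a polynomial in earlier variables. By $(\ast)$, the amount added is at most $M^{bK}$. Hence $x^a_j\le sM^{bK}\le M^{bK+1}$.

This proves the claim. A last application of $(\ast)$, to the tame pair $(w_s,i)$, gives $x_i^s\le M^{(K+1)^{n+1}}$. ∎

An accumulating source needs large budgets, which must have sources of their own. We now follow this dependence backwards and turn all the sources found into moves of a single scheme.

**LEMMA 4.9.** *For each integer $B\ge1$ there is a polynomial $\theta_B$ such that, if $f(N)>\theta_B(N)$ for some $N\ge2$, then some scheme has value at least $B$.*

*Proof.* Choose $k\ge(n+1)^B$ so large that, for every parallel edge $(c,\Lambda)$ and every $u\in\Lambda$, the data
$$D_u,\qquad S=\{c\},\qquad A=\{i:\alpha_i(u)\ge k\},\qquad H=\{i:\beta_i(u)\ge k\}\tag{3}$$
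form a move. This is possible because only finitely many triples $(D,A,H)$ fail (M3), and each fails for all sufficiently large $t$. Take $K$ from Lemma 4.8, and define polynomials in $N$ by
$$\theta_0=N,\qquad M_b=\kappa\theta_{b-1}+1,\qquad\theta_b=M_b^K.$$
Fix a feasible run from the initial node and store $(N,\dots,N)$ to a final node, with output above $\theta_B$.

*Finding the sources.* A *demand of order $b$* is a pair $(\pi,i)$, where $\pi$ is a position between edge traversals and $i$ holds more than $\theta_b$ at $\pi$. The end of the run and the output form a demand of order $B$.

Starting with this demand, process demands of order $b\ge1$ as follows. Since $M_b\ge N$, Lemma 4.8 provides a $(k,M_b)$-source for $i$ in the prefix ending at $\pi$. If its variable doubles, create no further demands. If it accumulates, then $m\ge M_b$, and there are two cases.

- For an outer source, consider each variable $c$ ticked but not assigned in its cycles. It is ticked at least $m>\theta_{b-1}$ times without an assignment. By feasibility, $c$ and the start of $w_1$ form a demand of order $b-1$.
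- For an inner source, the word of the traversal has length at least $m$, and so contains more than $\theta_{b-1}$ ticks of its variable $c$. Thus $c$ and the start of the traversal form a demand of order $b-1$.

Process all the new demands of positive order. Altogether we obtain $g\le1+n+\dots+n^{B-1}\le k$ sources. Let $g'$ of them be outer.

*Choosing disjoint cycles.* Different sources may overlap, so we choose one cycle from each outer source with some care. First discard any cycle containing a traversal that holds an inner source. Each outer source loses at most $g-g'$ cycles and retains at least $g'$.

Next, among the remaining cycles of the sources not yet served, choose one that ends earliest. Give it to its source, and discard the cycles that overlap it. Any such cycle contains the last traversal of the chosen one, so each other source loses at most one cycle. Repeating this serves all $g'$ sources with pairwise disjoint cycles.

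*Building the scheme.* Cut the run into pieces: the chosen cycles, and the single traversals outside them. Replace a chosen cycle by its (M2) move, a remaining simple edge by its (M1) move, and a remaining parallel traversal by the move (3). Every move has the matrix of its piece. Consequently, if $j$ flows to $i$ along the trace between two cuts, the level of $i$ at the later cut is at least that of $j$ at the earlier one.

We prove the following by induction on $b\ge1$.

> For every processed demand $(\pi,i)$ of order $b$, some variable has level at least $b$ at a cut $\pi'\le\pi$, and flows to $i$ along the trace from $\pi'$ to $\pi$.

If the source of the demand is outer, consider its chosen cycle, and let $\pi'$ be the end of that cycle. The variable $r'=r$ flows from there through the remaining cycles of the source, and then to $i$.

If the source is inner, its traversal is a piece. Let $\pi'$ be the end of this piece. The flow from $r$ to $i$ passes through some variable $r'$ at $\pi'$. Since $m\ge k$, the word $u$ of the piece has $\beta_{r'}(u)\ge k$ if $r$ doubles, and $\alpha_{r'}(u)\ge k$ if $r$ accumulates.

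In both cases, if $r$ doubles then $r'\in H$ for the move in question, so its level is $\infty$. If $r$ accumulates then $r'\in A$, and it suffices to show that each $c\in S$ has level at least $b-1$ before the move. This is trivial for $b=1$. For $b>1$, apply the induction hypothesis to the demand created for $c$. Since $c$ is not assigned between that demand and the start of the move, the flow it provides extends to the start of the move. This completes the induction.

Applied to the original demand, the statement says that the scheme has value at least $B$. ∎

### 4.5 Correctness theorem

An *annotated move* is a move together with a choice, for each $i$, of one of the terms in (2). Define a distance automaton over annotated moves as follows. Its states are the variables. All are initial, and the output is final. On an annotated move, the transitions into $i$ are:

- one from $j$, of cost 0, if the term $d_j$ was chosen;
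- one from each $c\in S$, of cost 1, if the term $1+\min_{c\in S}d_c$ was chosen;
- none, if $\infty$ was chosen.

By induction along an annotated scheme, one plus the least cost of a path to $i$ is at most $d_i$. Equality holds if maximal terms are always chosen. Let $\mathcal A$ be the disjoint union of this automaton with one that accepts, at cost 0, exactly the words that are not annotated schemes. Then $\mathcal A$ is bounded if and only if the values of schemes have a common finite bound.

**THEOREM 4.10.** *If $\mathcal A$ is bounded, then $f$ is polynomially bounded. Otherwise, there is $\delta>0$ such that $f(N)\ge2^{N^\delta}$ for all large $N$.*

*Proof.* The first statement follows from Lemma 4.9. For the second, we first find an integer $a\ge1$ such that, for every $B\ge2$, some scheme of length at most $B^a$ has value at least $B$.

If $\mathcal A$ rejects a word, that word gives a scheme of value $\infty$, which serves for all $B$. Otherwise take $E$ from Theorem 3.2(b), and let $s$ be the number of states of $\mathcal A$. We claim that if $k\ge sB$, a path of cost below $B$ on $E(k)$ can be converted into a path on $E(k+j\,s!)$ with the same cost and endpoints, for every $j\ge0$.

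Use induction on $E$. The only nontrivial case is $E=F^\sharp$. Among the $k$ segments reading $F(k)$, some $s$ consecutive ones cost nothing. They contain a loop of at most $s$ segments, and its number of segments divides $s!$. Convert every segment by induction, and repeat this loop to obtain $j\,s!$ additional segments. This proves the claim.

The costs of $E(k)$ are unbounded on some residue class modulo $s!$. By the claim, every $k\ge sB$ in this class has cost at least $B$. One such $k$ is at most $sB+s!$, and the length of $E(k)$ is polynomial in $k$. This provides $a$.

Now put $\delta=1/(3a)$, $B=\lfloor N^\delta\rfloor$ and $\ell=B^a\le N^{1/3}$. In Lemma 4.6 we have $N^{2/3}/(2\gamma)\le\rho\le N$, so its hypotheses hold for large $N$. Then $f(N)\ge\rho^B\ge2^{N^\delta}$. ∎

With Lemma 4.2, this proves part 4 of Theorem 2.1.

## 5 Complexity

### 5.1 Inclusion in PSPACE

For a command of $L_\parallel$, the automaton $\mathcal A$ may have exponential size. However, the part that carries costs has only $n$ states, and the rest can be encoded succinctly.

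A nondeterministic machine can generate the annotated schemes, one move at a time, in polynomial space. To generate an (M2) move, it guesses a cycle edge by edge. It stores only the first and current nodes, the matrix, and the sets of assigned and ticked variables. Whenever it has produced an annotated move, it enters a flagged configuration. In this configuration, a fixed part of the tape holds the $n\times n$ table of transition costs for that move.

Encode computations as lists of configurations of a fixed polynomial length. As in the standard hardness proof for NFA universality, an automaton of polynomial size accepts exactly the words that are *not* accepting computations, by guessing a local error. Give all its transitions cost 0.

A second automaton of polynomial size remembers a variable and its position within the current configuration. At each flagged configuration, it guesses the next variable, checks that the table has the corresponding transition, and pays its cost. It starts at any variable and accepts at the output.

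The union of the two automata can be constructed in polynomial time, and is bounded exactly when $\mathcal A$ is. Theorems 3.2(a) and 4.10 place the problem in PSPACE.

### 5.2 Inclusion in $\mathbf F_\omega$

For $L_{\rm par}$, we must also find the (M3) moves. Given a parallel edge and a triple $(D,A,H)$, construct the VASS $\mathcal V$ from the proof of Lemma 4.5, with $g\ge0$ kinds of marks. Erase its labels and count the marks in $g$ new counters. At the end, empty these counters in order, emitting a letter $b_j$ for each decrement of the $j$th.

Condition (M3) holds exactly when the downward closure of the resulting language contains $b_1^*\cdots b_g^*$. Theorem 3.3(a) decides this. There are exponentially many such questions, each of exponential size.

The answers with $A=H=\emptyset$ give all the matrices of each parallel edge. In a graph obtained from a program, such an edge ticks its own budget and assigns no budget. This information suffices to compute the (M2) moves by a finite graph search. Constructing and testing $\mathcal A$ then takes elementary time, so the whole procedure is in $\mathbf F_\omega$.

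### 5.3 Hardness

One reduction gives all three lower bounds. A *pattern* $E$ is built from letters using `;`, `choose`, `||`, `loop U` and `par U`, where `U` is a fixed variable. Let $W(E)$ be the set of letter sequences that it can produce when the bounds are ignored.

**LEMMA 5.1.** *Given a pattern $E$ and a finite automaton $\mathcal B$, one can construct in polynomial time a command whose output is polynomially bounded if and only if $\mathcal B$ accepts no word of $W(E)$. The command consists of a sequential prefix, followed by $E$ with each letter replaced by a choice of atomic blocks. It uses neither multiplication nor resets.*

*Proof.* We may assume that $\mathcal B$ has one initial state, that its states are $1,\dots,s$, and that every letter labels some transition. Let the initial state be 1. Replace a letter $a$ by the choice, over all transitions $(p,a,q)$, of

```
atomic { T := Xp;  X1 := U; ...; Xs := U;  Xq := T }
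```

Add an output variable `Z`. At the end of this block, set `Z := T` if $q$ is accepting and `Z := U` otherwise. Use the prefix

```
X1 := U; ...; Xs := U;  loop U { X1 := X1+X1 }
```

followed by `Z := X1` if state 1 is accepting and `Z := U` otherwise.

Between blocks, at most one `Xp` differs from `U`. As long as the chosen transitions form a path from state 1, the value computed by the prefix sits at the current state of that path. As soon as they do not, all the `Xp` become equal to `U` and stay so.

Thus the output always equals `U` if $\mathcal B$ accepts no word of $W(E)$. If it accepts such a word, the word can be produced for all large $N$, and $f(N)\ge2^N$. ∎

**Parallel composition.** Let $E$ be the parallel composition, for $j=1,\dots,m$, of

```
loop U { choose zero_j or { set_j; loop U { one_j }; clear_j } }
```

Then $W(E)$ consists of the legal sequences of tests and changes of $m$ bits that start and end at zero. Consider a Turing machine that uses $m$ binary cells and clears them before accepting. An automaton $\mathcal B$ of polynomial size can write its input, keep track of its state and head position, and check that it accepts. Lemma 5.1 gives PSPACE-hardness for $L_\parallel$.

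**One parallel loop.** Let $E$ be

```
par U { choose { inc_1; dec_1 } or ... or { inc_m; dec_m } }
```

A word belongs to $W(E)$ exactly when, for every $j$, no prefix has more `dec_j` than `inc_j`, and the totals are equal. Given a VASS, split its updates into single increments and decrements, and take its control graph as $\mathcal B$. Then $\mathcal B$ accepts a word of $W(E)$ exactly when the VASS has an accepting run. Theorem 3.3(b) gives Ackermann-hardness for $L_{\rm par}$.

**Nesting.** For $j=1,2$, let `Kj` be

```
begin_j;  par U { inc_j; dec_j };  end_j
```

and let $E$ be either of the patterns

```
loop U { K1 } || loop U { K2 }

par U { choose K1 or K2 }
```

Take a two-counter machine that starts with both counters zero and empties them before halting. Let $\mathcal B$ accept the words `begin_1 begin_2` $w$ `end_1 end_2`, where $w$ labels a path from start to halt in the machine's control graph. A successful zero test of counter $j$ is written `end_j begin_j`.

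In an accepted word, `begin_j` and `end_j` alternate. Hence, under either pattern, at most one copy of `Kj` is in progress at a time. The word belongs to $W(E)$ exactly when each counter stays nonnegative and is zero at each of its `end` letters. Such a word exists if and only if the machine halts.

This completes the proof of Theorem 2.1. ∎

Parts 1–3 also hold for polynomial bounds on the total number of atomic commands executed. For the upper bounds, take fresh variables `S` and `V`, and execute `S := S+V` atomically with each such command. For hardness, append `loop Z { skip }` to the command of Lemma 5.1, which otherwise takes polynomially many steps.

## 6 What Remains Open?

**Sequential loops inside parallel loops.** Our results do not cover a parallel loop whose body contains a sequential loop. Every thread then has its own budget, so the number of budgets is unbounded and Lemma 4.2 does not apply. We do not know whether this case is decidable.

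**Weaker atomicity.** The upper bounds apply in particular when only single assignments are atomic. The reduction in Lemma 5.1 uses larger blocks. We have not determined the complexity of parallel loops without them.

**Tight bounds.** In the sequential language, tight polynomial bounds have integer degrees [3]. This fails in $L_\parallel$. Consider the following command, with output `Y`:

```
Z := U*U;  Z := Z*U;  X := 0;
loop U {
   choose { X := X+U }
   or { X := X*X;  R := U*min(X,Z);  Y := Y+R;  X := 0 }
}
```

After $a$ uses of the first branch, the second can add $N^3\min(a^2,N)\le aN^{7/2}$ to `Y`. Thus $f(N)=O(N^{9/2})$, and taking $a=\lceil\sqrt N\rceil$ each time attains this order. Our levels do not determine such exponents, and we leave open whether they can be computed.

## 7 Conclusion

Polynomial growth remains decidable when bounded-loop programs are composed in parallel, although their loops no longer nest and their growth need not be polynomial or exponential. The reason is that every sufficiently large value can be traced to a repetition. Either that repetition doubles a variable, or all the budgets it consumes without renewing are themselves large. A distance automaton determines whether such explanations can be arbitrarily deep.

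For parallel composition, this analysis has the same PSPACE complexity as the analysis of resets. Adding parallel loops with loop-free bodies, outside parallel compositions, makes it Ackermann-complete. This gives a core language of the kind requested in [2].

## References

1. R. M. Amadio and S. Dal Zilio. Resource control for synchronous cooperative threads. *Theoretical Computer Science* 358, 2006.
2. A. M. Ben-Amram. On decidable growth-rate properties of imperative programs. *DICE 2010*. arXiv:1005.0518.
3. A. M. Ben-Amram and G. Hamilton. Tight polynomial worst-case bounds for loop programs. *Logical Methods in Computer Science* 16(2), 2020.
4. A. M. Ben-Amram and G. Hamilton. Tight polynomial bounds for loop programs in polynomial space. *Logical Methods in Computer Science* 17(4), 2021.
5. A. M. Ben-Amram, N. D. Jones and L. Kristiansen. Linear, polynomial or exponential? Complexity inference in polynomial time. *CiE 2008*.
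6. A. M. Ben-Amram and A. Pineles. Flowchart programs, regular expressions, and decidability of polynomial growth-rate. arXiv:1410.4011.
7. T. Colcombet, L. Daviaud and F. Zuleger. Size-change abstraction and max-plus automata. *MFCS 2014*.
8. W. Czerwiński and Ł. Orlikowski. Reachability in vector addition systems is Ackermann-complete. *FOCS 2021*.
9. P. Habermehl, R. Meyer and H. Wimmel. The downward-closure of Petri net languages. *ICALP 2010*.
10. K. Hashiguchi. Improved limitedness theorems on finite automata with distance functions. *Theoretical Computer Science* 72, 1990.
11. P. Jančar. Decidability of a temporal logic problem for Petri nets. *Theoretical Computer Science* 74, 1990.
12. D. Kirsten. Distance desert automata and the star height problem. *RAIRO Theoretical Informatics and Applications* 39, 2005.
13. J. Leroux. The reachability problem for Petri nets is not primitive recursive. *FOCS 2021*.
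14. J. Leroux and S. Schmitz. Reachability in vector addition systems is primitive-recursive in fixed dimension. *LICS 2019*. arXiv:1903.08575.
15. J.-Y. Marion and R. Péchoux. Complexity information flow in a multi-threaded imperative language. arXiv:1203.6878.
16. M. Müller-Olm and H. Seidl. On optimal slicing of parallel programs. *STOC 2001*.
17. W. F. Ogden, W. E. Riddle and W. C. Rounds. Complexity of expressions allowing concurrency. *POPL 1978*.
18. S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory* 8(1), 2016.
19. I. Simon. Factorization forests of finite height. *Theoretical Computer Science* 72, 1990.
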